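# Richardson–Romberg Extrapolation to Every Order for the Proximal Stochastic Accelerated Primal Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex strongly concave (SCSC) saddle point problems with constraints or nonsmooth regularizers, solved by the stochastic accelerated primal dual (SAPD) algorithm with a constant stepsize $\gamma$. Richardson–Romberg extrapolation needs an expansion of the stationary bias in $\gamma$, and the available expansions exclude projection and proximal steps. We develop such a theory for decomposable regularizers, which include polyhedral, smooth and semidefinite constraints. If strict complementarity fails and the noise is nondegenerate, the bias has exact order $\gamma^{1/2}$. If it holds, then under a mild condition on the noise one extrapolation step leaves a bias $O(\gamma^{3/2})$, and in the worst case no extrapolation rule improves this exponent. Our main result removes this barrier: after a differenced Gaussian perturbation is added to the gradients, the bias has an expansion to every order. The perturbation costs no asymptotic variance. With $n$ samples, the extrapolated averages attain the local minimax covariance for $\gamma=n^{-a}$ and any $a\in(0,1)$.

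## 1 Introduction

Saddle point problems in machine learning usually come with constraints or nonsmooth penalties. In distributionally robust learning, for instance, the dual variable is a probability vector. We therefore study the composite problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\; g(x)+f(x,y)-h(y),\tag{1}$$

where $f$ is smooth and SCSC, $g$ and $h$ are closed and convex, and only unbiased estimates of $\nabla f$ are available.

The SAPD algorithm [2] uses a constant stepsize $\gamma$. It forgets its initial point quickly, but its long-run average is biased. For $g=h=0$, Can, Gürbüzbalaban and Aybat [1] obtained a bias of the form $b_1\gamma+O(\gamma^{3/2})$ and proposed cancelling the first term by Richardson–Romberg extrapolation. Their experiments use projections, which their expansion does not cover.

The other expansions we know have the same restriction. They concern smooth unconstrained stochastic gradient descent (SGD) [3, 4, 6], linear stochastic approximation [5], or unconstrained variational inequalities [7], where constraints are left for future work. A bias of order $\sqrt\gamma$ was found in [8, 9] for recursions with a nondifferentiable mean field, but those recursions have no proximal step. For constrained problems, [10, 11] identified the optimal asymptotic covariance, and [11] showed that averaging with decreasing stepsizes attains it.

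The difficulty is that noise keeps pushing the iterates off the active constraints. They occupy a layer of width $\gamma$ around those constraints, and on this scale the update is not differentiable.

**Contributions.**

- In Theorem 3(a), we add a *dither* $\eta_k-\eta_{k-1}$ to the gradients, with independent Gaussian $\eta_k$. Under strict complementarity, the bias then has an expansion in integer powers of $\gamma$ to every order. The oracle noise may be discrete and state dependent.
- In Theorem 3(b), we prove a first-order expansion with remainder $O(\gamma^{3/2})$ for unmodified proximal SAPD. Its coefficient contains a boundary term that can be nonzero even for quadratic $f$.
- In Theorem 4 and Corollary 5, we give finite-sample versions. The extrapolated averages attain the optimal covariance of [10, 11], and the $n^{-3/4}$ second-order bound of [4] extends to (1).
- In Theorem 6, we show that without the dither the exponent $3/2$ is sharp. There is a two-dimensional quadratic problem on which no extrapolation rule does better.
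- In Theorem 7, we show that strict complementarity cannot be dropped.

Taking $d_y=0$ gives the positive results for proximal SGD, where to our knowledge they are also new.

Several ingredients come from earlier work. Differenced dither is classical in quantization [13], and was used in gradient descent to seek flat minima in [14]. Expanding invariant measures through Poisson equations goes back to [15], and [16] uses the regularity of the noise to handle nonsmooth test functions. Our tangential coordinate plays the role of the shadow sequence in [11]. The key new step is Lemma 11. It uses Minty's parametrization [17] of a subdifferential to show that the transition kernel depends smoothly on $\gamma$, although the update does not.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a closed convex set $K$, $P_K$ is the projection and $\sigma_K$ is the support function. $\Pi_N$ is the orthogonal projection on a subspace $N$, and $\Pi_y(x,y)=(0,y)$. For random variables, $X=O(a)$ means that for every $p<\infty$ there are $C,\gamma_0>0$ with $\|X\|_p\le Ca$ for all $\gamma\le\gamma_0$. Constants may depend on the problem, the dither level, the order of the expansion and a fixed initial state. They never depend on $\gamma$, on time indices, or on the choice of invariant law.

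## 2 Preliminaries and Background

**SAPD Algorithm.** Let $z=(x,y)\in\mathbb R^d$, $r(z)=g(x)+h(y)$ and $F=(\nabla_xf,-\nabla_yf)$, and let $\mathcal Z$ be the closure of $\operatorname{dom}r$. As in [1], the primal and dual stepsizes are $\gamma/\mu_x$ and $\gamma/\mu_y$, where $\mu_x,\mu_y$ are the moduli of $f$, and the momentum is $\theta=1/(1+\gamma)$. Rescaling $x$ and $y$, we take $\mu_x=\mu_y=1$.

The oracle $G(z,\zeta)=(G^x(z,\zeta^x),G^y(z,\zeta^y))$ estimates $F(z)$. Let $\zeta_k$ be i.i.d. samples, and let $\eta_k\sim\mathcal N(0,\rho^2I_d)$ be an independent i.i.d. sequence. The *dither level* $\rho\ge0$ is fixed. The iteration is

$$\begin{aligned}
y_{k+1}&=\operatorname{prox}_{\gamma h}\big(y_k-\gamma[(1+\theta)G^y_k-\theta G^y_{k-1}+\eta^y_k-\eta^y_{k-1}]\big), & G^y_k&=G^y(x_k,y_k,\zeta_k^y),\\
x_{k+1}&=\operatorname{prox}_{\gamma g}\big(x_k-\gamma[G^x_k+\eta^x_k-\eta^x_{k-1}]\big), & G^x_k&=G^x(x_k,y_{k+1},\zeta_k^x).
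\end{aligned}$$

For $\rho=0$ this is SAPD. For $\rho>0$ we call it *dithered SAPD*.

**Assumption 1.** The functions $g,h$ are proper, closed and convex. The function $f$ is $C^1$ near $\mathcal Z$, and on $\mathcal Z$ it is $1$-strongly convex in $x$ and $1$-strongly concave in $y$. We write $z_*$ for the solution of $0\in F(z)+\partial r(z)$.

**Assumption 2.** The variables $\zeta^x,\zeta^y$ are independent, and $\mathbb EG(z,\zeta)=F(z)$. The map $G(\cdot,\zeta)$ is Lipschitz on $\mathcal Z$ and $C^\infty$ on a fixed ball around $z_*$. Its Lipschitz constant, and each of its $C^j$ norms on that ball, have finite moments of all orders.

**Assumption 3.** Near $z_*$, the function $r$ is Lipschitz on its domain and $r=r_0+\sigma_K\circ c$. Here $r_0$ and $c$ are $C^\infty$, $c(z_*)=0$, $Dc(z_*)$ is onto, and $K$ is closed and convex with nonempty interior.

This is a smooth form of Shapiro's decomposability [12]. It covers polyhedral functions, non-overlapping group norms, smooth convex constraints with linearly independent active gradients, and the semidefinite cone, for which $c$ is a Schur complement. By [18, Exercise 10.7], near $z_*$,

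$$\partial r(z)=\nabla r_0(z)+Dc(z)^\top\partial\sigma_K(c(z)).\tag{2}$$

**SAPD iterates as a Markov Chain.** With $G_k=(G_k^x,G_k^y)$, the iteration reads

$$m_{k+1}=\eta_k+\theta\Pi_yG_k,\qquad z_{k+1}=\operatorname{prox}_{\gamma r}\big(z_k-\gamma[G_k+m_{k+1}-m_k]\big).\tag{3}$$

Thus $(z_k,m_k)$ is a Feller chain on $\mathcal Z\times\mathbb R^d$. Its initial state is either fixed or drawn from an invariant law. We write $\mathbb E_k$ for the expectation given the initial state and $(\zeta_j,\eta_j)_{j<k}$.

**Normalization.** Translate so that $z_*=0$. Subtract $F(0)$ from $F$ and $G$, and add $\langle F(0),\cdot\rangle-r(0)$ to $r$. This shifts $m_k$ by a constant and leaves $z_k$ unchanged.

By (2), $\nabla r_0(0)+Dc(0)^\top\lambda_*=0$ for some $\lambda_*\in K$. Replace $K$ by $K-\lambda_*$ and $r_0$ by $r_0+\langle\lambda_*,c\rangle$. Then replace $K$ by $Dc(0)^\top K$ and $c$ by $Dc(0)^\dagger c$, where $\dagger$ is the pseudoinverse. Now $c$ takes values in $N=\operatorname{span}K$, and

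$$F(0)=\nabla r_0(0)=0,\qquad r\ge r(0)=r_0(0)=0,\qquad 0\in K,\qquad Dc(0)=\Pi_N .$$

In the original terms, $K=F(z_*)+\partial r(z_*)$. Interiors of $K$ are taken in $N$. We extend $c$ and $r_0$ smoothly to $\mathbb R^d$ with bounded derivatives.

The active manifold $\mathcal M=\{c=0\}$ has tangent space $T=N^\perp$ at $0$. Put

$$A=\Pi_T\big(DF(0)+\nabla^2r_0(0)\big)\big|_T,\qquad \xi_k=G(0,\zeta_k),\qquad \Sigma_T=\operatorname{Cov}(\Pi_T\xi_0).$$

For $z\in\mathcal M$ near $0$, (2) gives $\nabla r_0(z)\in\partial r(z)$, so $\langle F(z)+\nabla r_0(z),z\rangle\ge|z|^2$. Hence $\langle As,s\rangle\ge|s|^2$ on $T$. Let $S$ be the solution of $AS+SA^\top=\Sigma_T$ on $T$.

## 3 Extrapolation for Proximal SAPD

Assumptions 1–3 are in force throughout. Proofs are given in the appendix.

**Proposition 1.** For small $\gamma$, the chain (3) has an invariant law, and $\mathbb Er(z_k)\le C\gamma$ under every invariant law. For $k\ge1+\gamma^{-1}\log(1/\gamma)$,

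$$z_k=O(\sqrt\gamma),\qquad m_k=O(1),\qquad z_{k+1}-z_k=O(\gamma).$$

We write $\bar z^{(\gamma)}$ for the mean of $z_k$ under any invariant law. Uniqueness of that law is not needed.

**Assumption 4.** Strict complementarity holds, that is, $0\in\operatorname{int}K$. If $\rho=0$, we also assume $\mathbb P(-\Pi_N\xi_0\in\operatorname{int}K)>0$.

By the law of large numbers, the second condition follows from the first for all sufficiently large mini-batches.

The layer around $\mathcal M$ is described by $u_k=c(z_k)/\gamma$. Put $\omega_k=(u_k,m_k)$ and $\Lambda=I-P_K$ on $N$. As $\gamma\to0$, one step of $\omega_k$ approaches one step of the *boundary chain*

$$m_{k+1}=\eta_k+\Pi_y\xi_k,\qquad u_{k+1}=\Lambda\big(u_k-\Pi_N(\xi_k+m_{k+1}-m_k)\big).\tag{4}$$

We write $Q$ for its kernel. With one active primal inequality and $\rho=0$, (4) is Lindley's waiting-time recursion [19]. Let $k_\gamma=\lceil2\gamma^{-1}\log(1/\gamma)\rceil$.

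**Proposition 2.** Under Assumption 4, $Q$ has a unique invariant law $\nu$, and $\nu$ has finite moments of all orders. The iterates (3) satisfy $\omega_k=O(1)$ for $k\ge k_\gamma$.

We can now state the main result. For a bilinear map $\mathcal B$, write $\mathcal B[S]=\sum_{ij}S_{ij}\mathcal B[e_i,e_j]$ in an orthonormal basis of $T$.

**Theorem 3.** Let Assumption 4 hold.

(a) If $\rho>0$, there are vectors $b_1,b_2,\dots$, independent of $\gamma$, such that for every $\ell\ge2$,

$$\bar z^{(\gamma)}-z_*=\sum_{j=1}^{\ell-1}b_j\gamma^j+O(\gamma^\ell).$$

(b) If $\rho=0$, then $\bar z^{(\gamma)}-z_*=b_1\gamma+O(\gamma^{3/2})$.

In both cases,

$$\Pi_Nb_1=\int u\,d\nu-\tfrac12D^2c(0)[S].\tag{5}$$

If $c$ is linear, the rest of $b_1$ is determined by

$$\Pi_T\big(D\tilde F(0)\,b_1+\tfrac12D^2\tilde F(0)[S]\big)=0,\qquad \tilde F=F+\nabla r_0.\tag{6}$$

For $N=\{0\}$, (6) has the form found in [1, Theorem 5], with a different $S$. The computation there treats the noise in the previous dual gradient as independent of the current state. Here that gradient is stored and reused, so the momentum term telescopes.

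Next we consider finite runs. For $k_0\ge k_\gamma$ and $n\ge1$, put

$$\langle X\rangle=\frac1n\sum_{k=k_0}^{k_0+n-1}X_k,\qquad \tilde z_n^{(\gamma)}=\langle z\rangle,\qquad \Delta=\sqrt{\frac\gamma n}+\frac1{n\sqrt\gamma}.$$

**Theorem 4.** Let Assumption 4 hold. If $\rho>0$, then for every $\ell\ge2$,

$$\tilde z_n^{(\gamma)}-z_*=-A^{-1}\Pi_T\langle\xi\rangle+\sum_{j=1}^{\ell-1}b_j\gamma^j+O(\gamma^\ell+\Delta).$$

If $\rho=0$, this holds for $\ell=2$ with remainder $O(\gamma^{3/2}+\Delta)$.

The leading random term depends on neither $\gamma$ nor $\rho$. For a function $b$ of the stepsize, let $(\mathsf Db)(\gamma)=b(2\gamma)$. The $\ell$-level Richardson–Romberg operator

$$\mathcal E_\ell=\prod_{j=1}^{\ell-1}\frac{2^j-\mathsf D}{2^j-1}$$

fixes constants and annihilates $\gamma,\dots,\gamma^{\ell-1}$. Run (3) with stepsizes $\gamma,2\gamma,\dots,2^{\ell-1}\gamma$ on the same samples, with common burn-in $k_0=k_\gamma$, and set $\hat z_n=\mathcal E_\ell\tilde z_n^{(\gamma)}$. Theorem 4 and the central limit theorem give the following at once.

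**Corollary 5.** Let Assumption 4 hold, and let $\Sigma_*=A^{-1}\Sigma_TA^{-\top}$.

(a) If $\rho>0$, $\gamma=n^{-a}$ with $0<a<1$, and $\ell\ge2$ satisfies $\ell>1/(2a)$, then $\sqrt n(\hat z_n-z_*)\Rightarrow\mathcal N(0,\Sigma_*)$.

(b) If $\rho\ge0$, $\gamma=n^{-1/2}$ and $\ell=2$, then for large $n$,

$$\|\hat z_n-z_*\|_2\le\sqrt{\operatorname{tr}\Sigma_*/n}+Cn^{-3/4}.$$

The burn-in is $o(n)$ in both cases. The matrix $\Sigma_*$ is the asymptotic covariance of sample average approximation, and it is locally minimax optimal [11, Theorems 2.7, 3.1 and 3.2].

## 4 Limits of Extrapolation

We first show that Theorem 3(a) is false for $\rho=0$. For $\beta\in I=(\frac14,\frac34)$, consider

$$\min_{x\ge0}\max_{y\in\mathbb R}\;\tfrac12x^2+\beta x+xy-\tfrac12y^2.\tag{7}$$

The oracle adds independent uniform signs to the two partial derivatives, as happens when one of two summands is sampled. Assumptions 1–4 hold, with $z_*=0$ and $K=(-\infty,\beta]$. Let $b(\gamma,\beta)$ be the mean of $x_k$ under any invariant law of SAPD with $\rho=0$.

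An *extrapolation rule* consists of finitely many distinct nodes $a_i>0$ and real weights $q_i$ with $\sum_iq_i=1$. Put $\mathcal Eb(\gamma,\beta)=\sum_iq_i\,b(a_i\gamma,\beta)$. This includes rules designed to cancel fractional powers.

**Theorem 6.** (a) For every rule and every nonempty open interval $I'\subset I$,

$$\liminf_{\gamma\to0}\;\gamma^{-3/2}\sup_{\beta\in I'}|\mathcal Eb(\gamma,\beta)|>0.$$

(b) There is a dense $G_\delta$ set of $\beta\in I$ such that, for every rule and every $p>3/2$,

$$\limsup_{\gamma\to0}\;\gamma^{-p}|\mathcal Eb(\gamma,\beta)|=\infty.$$

In (b), the rule may be chosen with knowledge of $\beta$. The obstruction is arithmetic: the mean of the boundary chain has a kink at every rational value of the multiplier.

Without strict complementarity, even the first-order expansion fails.

**Theorem 7.** Suppose that $0\notin\operatorname{int}K$ and that $\operatorname{Cov}(\Pi_N\xi_0)$ is positive definite on $N$. Then, for any $\rho\ge0$ and all small $\gamma$,

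$$C^{-1}\sqrt\gamma\le|\bar z^{(\gamma)}-z_*|\le C\sqrt\gamma.$$

Moreover, $\limsup_{\gamma\to0}\gamma^{-1/2}|\mathcal E_\ell\bar z^{(\gamma)}-z_*|>0$ for every $\ell$.

## 5 Conclusion

With proximal steps, Richardson–Romberg extrapolation stops at order $1/2$ when strict complementarity fails and the noise is nondegenerate. Under Assumption 4, its worst-case order for unmodified SAPD is exactly $3/2$. A differenced dither makes every order attainable and preserves the optimal covariance.

Our results concern small stepsizes, and we have not tracked how the constants depend on the condition number, the dimension or $\rho$. Theorem 6(b) makes no claim about the Lebesgue measure of the set of bad multipliers.

## 6 Appendix

Let $B$ be a small ball around $0$ on which Assumptions 2 and 3 apply. An event is *negligible* if its probability is $O(\gamma^p)$ for every $p$. Every variable below is $O(\gamma^{-C})$ for some $C$. By Hölder's inequality, changing such a variable on a negligible event affects none of our estimates.

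We use one inequality twice. If $\Phi$ is closed and convex, $\Phi(0)=0$ and $a=\operatorname{prox}_\Phi(\hat a-b)$, then $\Phi(a)\le\langle\hat a-b-a,a\rangle$. Equivalently,

$$|a+b|^2+|a-\hat a|^2+2\Phi(a)\le|\hat a|^2+|b|^2.\tag{8}$$

### 6.1 Proof of Proposition 1

Put $w_k=z_k+\gamma m_k$ and $V_k=|w_k|^2+\gamma^2|m_k|^2$. Apply (8) with $\Phi=\gamma r$, $b=\gamma m_{k+1}$ and $\hat a=w_k-\gamma G_k$:

$$V_{k+1}+2\gamma r(z_{k+1})+|z_{k+1}-\hat a|^2\le|w_k|^2-2\gamma\langle w_k,G_k\rangle+\gamma^2\big(|G_k|^2+2|m_{k+1}|^2\big).$$

Write $G_k=F(z_k)+e_k+d_k$, where $d_k=(F^x(x_k,y_{k+1})-F^x(z_k),0)$. Then $\mathbb E_ke_k=0$. Lipschitz continuity and strong monotonicity of $F$ give

$$|d_k|\le C\big(|z_{k+1}-\hat a|+\gamma|m_k|+\gamma|G_k|\big),\qquad \langle w_k,F(z_k)\rangle\ge|w_k|^2-C\gamma|m_k|\sqrt{V_k}.$$

By Young's inequality, the term containing $|z_{k+1}-\hat a|$ is absorbed on the left, and $C\gamma^2|m_k|\sqrt{V_k}\le\frac12\gamma^2|m_k|^2+C'\gamma^2V_k$. For $\gamma\le1/4$ we obtain

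$$V_{k+1}+2\gamma r(z_{k+1})\le V_k+D_k,\qquad D_k=-2\gamma V_k-2\gamma\langle w_k,e_k\rangle+C\gamma^2\big(V_k+|G_k|^2+|m_{k+1}|^2\big).\tag{9}$$

The proximal maps are nonexpansive and fix $0$, so $|y_{k+1}|\le|w_k|+\gamma|G_k^y|+\gamma|m_{k+1}|$. Hence the conditional $L^p$ norms of $G_k$, $m_{k+1}$ and $e_k$ are at most $C(1+\sqrt{V_k})$. It follows that

$$\mathbb E_kD_k\le-2\gamma V_k+C\gamma^2(1+V_k),\qquad \mathbb E_k|D_k|^j\le C\big(\gamma^jV_k^j+\gamma^jV_k^{j/2}+\gamma^{2j}\big).$$

Expand $(V_k+D_k)^p$ for an integer $p\ge1$. Its conditional mean is at most $(1-2p\gamma+C\gamma^2)V_k^p$ plus finitely many terms $C\gamma\cdot\gamma^iV_k^{p-i}$ with $1\le i\le p$. Young's inequality gives, for small $\gamma$,

$$\mathbb E_kV_{k+1}^p\le(1-p\gamma)V_k^p+C\gamma^{p+1},\qquad\text{so}\qquad \mathbb E_0V_k^p\le e^{-p\gamma k}V_0^p+C\gamma^p.$$

The Krylov–Bogolyubov theorem gives an invariant law. For any invariant law, integrate the last bound truncated at a level $M$, and let $k\to\infty$ and then $M\to\infty$. This gives $\mathbb EV_k^p\le C\gamma^p$, and (9) then gives $\mathbb Er(z_k)\le C\gamma$.

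For either type of initial state, $V_k=O(\gamma)$ once $k\ge\gamma^{-1}\log(1/\gamma)$. Therefore $z_k=O(\sqrt\gamma)$, the event $z_k\notin B$ is negligible, and

$$G_k=\xi_k+O(\sqrt\gamma),\qquad m_{k+1}=\eta_k+\Pi_y\xi_k+O(\sqrt\gamma).\tag{10}$$

If $k\ge1$ and $z_k,z_{k+1}\in B$, the subgradient inequality gives

$$|z_{k+1}-z_k|^2\le\gamma|G_k+m_{k+1}-m_k|\,|z_{k+1}-z_k|+\gamma\big(r(z_k)-r(z_{k+1})\big).$$

Since $r$ is Lipschitz on $B\cap\operatorname{dom}r$, we get $z_{k+1}-z_k=O(\gamma)$. ∎

On the event $z_k,z_{k+1}\in B$, (2) and the homogeneity of $\sigma_K$ give a unique $\lambda_{k+1}\in\partial\sigma_K(u_{k+1})\subset K$ such that

$$w_{k+1}=w_k-\gamma\big[G_k+\nabla r_0(z_{k+1})+Dc(z_{k+1})^\top\lambda_{k+1}\big].\tag{11}$$

Set $\lambda_{k+1}=0$ off this event. Proposition 1 shows that $\lambda_{k+1}=O(1)$, so (10) and (11) give

$$\frac{z_{k+1}-z_k}\gamma+\lambda_{k+1}=m_k-(I+\Pi_y)\xi_k-\eta_k+O(\sqrt\gamma).\tag{12}$$

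We also recall Minty's parametrization: $\lambda\in\partial\sigma_K(u)$ if and only if $u=\Lambda(u+\lambda)$, and then $\lambda=P_K(u+\lambda)$.

### 6.2 Proof of Proposition 2

Put $v_k=u_k+\Pi_Nm_k$. For the boundary chain (4),

$$v_{k+1}=\Gamma_k(v_k):=\Lambda\big(v_k-\Pi_N((I+\Pi_y)\xi_k+\eta_k)\big)+\Pi_N(\eta_k+\Pi_y\xi_k).$$

The maps $\Gamma_k$ are i.i.d. and nonexpansive. For $n\ge1$, the state $\omega_n$ of this chain depends on $\omega_0$ only through $v_0$.

**Lemma 8.** Run two copies of (4) with the same noise, and let $D=1+|v_0|+|v_0'|$. For all $p,q<\infty$ and $n\ge1$,

$$\|\omega_n-\omega_n'\|_p\le C|v_0-v_0'|\min\{1,(D/n)^q\}.$$

*Proof.* We have $|\omega_n-\omega_n'|=|v_n-v_n'|\le|v_0-v_0'|$. By Markov's inequality, it suffices to show that the time at which the copies merge has $L^q$ norm at most $CD$ for every $q$.

*Return to a bounded set.* Since $0\in\operatorname{int}K$, we have $\sigma_K\ge\delta|\cdot|$ for some $\delta>0$. Apply (8) with $\Phi=\sigma_K$, $b=\Pi_Nm_{k+1}$ and $\hat a=v_k-\Pi_N\xi_k$, and use $2\delta|a|+|a-\hat a|^2\ge2\delta|\hat a|-\delta^2$. This gives

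$$|v_{k+1}|^2\le|v_k|^2-2\delta|v_k|-2\langle v_k,\xi_k\rangle+R_k,\qquad R_k=(|\xi_k|+\delta)^2+|m_{k+1}|^2.$$

The $R_k$ are i.i.d. with finite moments. Put $W_k=(|v_k|^2+|v_k'|^2)^{1/2}$ and $W_*=2\mathbb ER_0/\delta$. While $W_k>W_*$, the bound $W_{k+1}\le(W_{k+1}^2+W_k^2)/(2W_k)$ gives

$$W_{k+1}\le W_k-\frac\delta2-\frac{\langle v_k+v_k',\xi_k\rangle}{W_k}+\frac{R_k-\mathbb ER_0}{W_*}.$$

The last two terms are martingale differences with uniformly bounded moments. By Burkholder's inequality, the probability that $W$ stays above $W_*$ for $n\ge4W_0/\delta$ steps is at most $Cn^{-q}$, for every $q$. So the hitting time of $\{W\le W_*\}$ has every $L^q$ norm at most $C(1+W_0)$.

*Merging.* Put $X_k=-\Pi_N(\xi_k+m_{k+1}-m_k)$. Suppose that $K$ contains the ball with centre $e$ and radius $2\epsilon$, and that $|X_k-e|\le\epsilon$. Then

$$|u_{k+1}|=\operatorname{dist}(u_k+X_k,K)\le(|u_k|-\epsilon)^+.$$

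We can choose $e,\epsilon,C_0$ so that, for every $n_0$, the event

$$|\xi_0+m_1|\le C_0,\qquad |X_k-e|\le\epsilon\quad(1\le k\le n_0)$$

has positive probability. If $\rho>0$, take $e=0$ and note that $(\eta_0,\eta_1-\eta_0,\dots,\eta_{n_0}-\eta_{n_0-1})$ has a positive density. If $\rho=0$, take a point $\xi^\circ$ in the support of $\xi_0$ with $e=-\Pi_N\xi^\circ\in\operatorname{int}K$, and require $|\xi_k-\xi^\circ|\le\epsilon/3$ for $0\le k\le n_0$.

Fix $n_0\ge(W_*+C_0)/\epsilon$. On this event, every start with $|v_0|\le W_*$ has $|u_1|\le W_*+C_0$ and hence $u_{n_0+1}=0$. So the copies merge.

Now alternate between waiting for $W\le W_*$ and making such an attempt. The number of attempts has a geometric tail. After an attempt, $W$ has bounded conditional moments, and therefore so does the next waiting time. Minkowski's inequality gives the required bound. ∎

Start (4) from $0$ at time $-n$. By Lemma 8, the resulting states at time $0$ are Cauchy in every $L^p$ as $n\to\infty$. The law $\nu$ of their limit is invariant and has all moments. It is unique because any two copies merge. Comparison with a stationary copy gives, for the chain (4) and $n\ge1$,

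$$\|\omega_n\|_p\le C+C(1+|v_0|)\min\big\{1,\big((1+|v_0|)/n\big)^q\big\}.\tag{13}$$

We return to the iterates (3). Since $u_{k+1}-u_k=\Pi_N(z_{k+1}-z_k)/\gamma+O(\sqrt\gamma)$, equations (10) and (12) and Minty's parametrization give $v_{k+1}=\Gamma_k(v_k)+O(\sqrt\gamma)$. By nonexpansiveness,

$$v_{k+n}=\Gamma_{k+n-1}\circ\dots\circ\Gamma_k(v_k)+O(n\sqrt\gamma).$$

Suppose $v_k=O(\gamma^{-\alpha})$, and take $n=\lceil\gamma^{-\alpha-1/8}\rceil$. Applying (13) conditionally, with $q$ large, gives $v_{k+n}=O(1+\gamma^{3/8-\alpha})$. Proposition 1 provides $\alpha=1/2$. One application gives $\alpha=1/8$, and a second gives $O(1)$. The two applications take $o(1/\gamma)$ steps, so $\omega_k=O(1)$ for $k\ge k_\gamma$. ∎

### 6.3 Proof of Theorems 3 and 4

From now on $k\ge k_\gamma$. Define the tangential coordinate

$$\mathsf s(z)=\Pi_T\big[z-Dc(z)^\dagger c(z)\big]$$

near $0$, and extend it with bounded derivatives. On $\mathcal M$ we have $D\mathsf s=\Pi_T(I-Dc^\dagger Dc)$, and therefore

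$$D\mathsf s(z)\,Dc(z)^\top=0\qquad(z\in\mathcal M\cap B).\tag{14}$$

The map $\mathsf s+c$ has derivative $I$ at $0$. Shrink $B$ so that it has a smooth inverse $\Psi$ there. Put $s_k=\mathsf s(z_k)$ and $t_k=(s_{k+1}-s_k)/\gamma$. Off a negligible event,

$$z_k=\Psi(s_k+\gamma u_k),\qquad z_{k+1}=\Psi(s_k+\gamma t_k+\gamma u_{k+1}).\tag{15}$$

Let $Y_k$ be the list consisting of $\omega_k,\omega_{k+1},t_k,\lambda_{k+1}$ and the Taylor coefficients of $G(\cdot,\zeta_k)$ at $0$. Each entry is $O(1)$. Give $\gamma$ *weight* $2$, the coordinates of $s_k$ weight $1$, and the entries of $Y_k$ weight $0$.

A sequence $X_k$ belongs to $\mathcal T_i$ if, for every $p$, it equals $P(\gamma,s_k,Y_k)+O(\gamma^p)$ for a fixed polynomial $P$ whose monomials have weight at least $i$. Such a sequence is $O(\gamma^{i/2})$, and $\mathcal T_i\mathcal T_j\subset\mathcal T_{i+j}$. In formulas, $\mathcal T_i$ stands for some element of this class. By (15) and Taylor's formula, $z_k=s_k+\mathcal T_2$.

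**Lemma 9.** Let $\hat s_k=\mathsf s(w_k)$. Then $\hat s_k=s_k+\mathcal T_2$, and

$$\frac{\hat s_{k+1}-\hat s_k}\gamma=-\Pi_T\xi_k-A(\zeta_k)s_k+\mathcal T_2,\tag{16}$$

where $A(\zeta)$ is an affine function of $G(0,\zeta)$ and $DG(0,\zeta)$, with mean $A$.

*Proof.* The first claim follows from Taylor's formula. By (11), the left side of (16) equals

$$-\int_0^1D\mathsf s\big(w_k+\tau(w_{k+1}-w_k)\big)\,d\tau\;\big[G_k+\nabla r_0(z_{k+1})+Dc(z_{k+1})^\top\lambda_{k+1}\big].$$

By (15), every point at which a function is evaluated here has the form $\Psi(s_k)+\mathcal T_2$. This includes the arguments of $G_k$. Replacing all these points by $\Psi(s_k)\in\mathcal M$ changes the expression by $\mathcal T_2$, and the multiplier then disappears by (14). What remains is minus the value at $s_k$ of the map

$$s\mapsto D\mathsf s(\Psi(s))\big[G(\Psi(s),\zeta_k)+\nabla r_0(\Psi(s))\big].$$

This map equals $\Pi_T\xi_k$ at $0$. Let $A(\zeta_k)$ be its derivative there. Its mean is $A$ because $F(0)+\nabla r_0(0)=0$. ∎

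We now define a class $\mathcal C$ of functions of $\omega$. If $\rho>0$, it consists of the smooth functions whose derivatives of all orders have polynomial growth. If $\rho=0$, it consists of the functions satisfying

$$|\phi(\omega)-\phi(\omega')|\le C(1+|\omega|+|\omega'|)^C|\omega-\omega'|$$

for some $C$. The first class is contained in the second.

**Lemma 10.** For each $\phi\in\mathcal C$ there is $\chi\in\mathcal C$ with $\chi-Q\chi=\phi-\nu(\phi)$.

*Proof.* By Lemma 8, (13) and Hölder's inequality, for every $q$ and all $n\ge1$,

$$|Q^n\phi(\omega)-Q^n\phi(\omega')|\le Cn^{-q}(1+|\omega|+|\omega'|)^C|\omega-\omega'|.$$

Integrating in $\omega'$ gives

$$|Q^n\phi(\omega)-\nu(\phi)|\le Cn^{-q}(1+|\omega|)^C.\tag{17}$$

So $\chi=\sum_{n\ge0}(Q^n\phi-\nu(\phi))$ converges and solves the equation. This proves the lemma for $\rho=0$.

Let $\rho>0$, and write $Q^n\phi(\omega_0)=\phi_n(v_0)$ for $n\ge1$. In (4), add the same vector $b\in N$ to $v_0$ and to each of $\eta_0,\dots,\eta_{n-1}$. This leaves $u_1,\dots,u_n$ unchanged and adds $b$ to $m_1,\dots,m_n$. A Gaussian change of variables therefore gives

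$$\phi_n(v_0+b)=\mathbb E\Big[\phi(u_n,m_n+b)\exp\Big(-\frac1{\rho^2}\Big\langle b,\sum_{k<n}\eta_k\Big\rangle-\frac{n|b|^2}{2\rho^2}\Big)\Big],$$

where the chain on the right starts from $v_0$. Thus $\phi_n$ is smooth. Differentiating at $b=0$ and using (13) gives $|D^j\phi_n(v)|\le Cn^{j/2}(1+|v|)^C$.

On a unit ball we have the interpolation inequality

$$\|D^j\varphi\|_\infty\le C\big(\|\varphi\|_\infty+\|\varphi\|_\infty^{1/2}\|D^{2j}\varphi\|_\infty^{1/2}\big).$$

Apply it to $\varphi=\phi_n-\nu(\phi)$, using (17) with $q=j+4$. This gives $|D^j\phi_n(v)|\le Cn^{-2}(1+|v|)^C$ for $j\ge1$. Hence $\chi\in\mathcal C$. ∎

**Lemma 11.** Let $P$ be a polynomial and $\phi\in\mathcal C$. Let $J\ge1$ be any integer if $\rho>0$, and let $J=1$ if $\rho=0$. There are $\phi_{j\alpha}\in\mathcal C$, independent of $\gamma$, such that

$$\mathbb E_k\big[P(Y_k)\phi(\omega_{k+1})\big]=\sum_{2j+|\alpha|<J}\gamma^js_k^\alpha\,\phi_{j\alpha}(\omega_k)+O(\gamma^{J/2}).$$

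If $P=1$, then $\phi_{00}=Q\phi$.

*Proof.* Put $a_k=t_k+u_{k+1}+\lambda_{k+1}$. Off a negligible event, Minty's parametrization shows that $(t_k,u_{k+1},\lambda_{k+1})$ is the value at $a=a_k$ of the Lipschitz map

$$a\mapsto(t,u',\lambda)=\big(\Pi_Ta,\ \Lambda(\Pi_Na),\ P_K(\Pi_Na)\big).\tag{18}$$

By (12), $a_k=u_k+m_k-(I+\Pi_y)\xi_k-\eta_k+O(\sqrt\gamma)$.

If $\rho=0$, drop the errors here and in (10). This changes $P(Y_k)\phi(\omega_{k+1})$ by $O(\sqrt\gamma)$. The resulting conditional mean is a function of $\omega_k$ in $\mathcal C$, and it equals $Q\phi(\omega_k)$ when $P=1$.

Now let $\rho>0$. We use $a_k$ in place of $\eta_k$ as the variable of integration.

*Step 1: the inverse of one iteration.* Condition on the past and on $\zeta_k$, and drop the index $k$. Put $M=1+|\omega|+\|G(\cdot,\zeta)\|_{C^{J+1}(B)}$ and $R=\gamma^{-1/10}$. Off a negligible event, $z\in B$, $M\le R$ and $|s|\le\gamma^{2/5}$. For $|a|\le4R$, define $(t,u',\lambda)$ by (18), and set

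$$z=\Psi(s+\gamma u),\qquad z'=\Psi(s+\gamma t+\gamma u'),\qquad \tilde G=\big(G^x(x,y',\zeta^x),\,G^y(z,\zeta^y)\big),$$

$$H(a)=m-(I+\theta\Pi_y)\tilde G-\frac{z'-z}\gamma-\nabla r_0(z')-Dc(z')^\top\lambda.$$

Suppose $\eta_k=H(a)$. Since $c(z')=\gamma u'$, equation (2) shows that $y'$, and then $x'$, satisfy the optimality conditions of the two proximal steps. Hence $z_{k+1}=z'$, $a_k=a$ and $m_{k+1}=H(a)+\theta\Pi_y\tilde G$.

*Step 2: change of variables.* We have

$$\frac{z'-z}\gamma=\int_0^1D\Psi\big(s+\gamma u+\tau\gamma(t+u'-u)\big)(t+u'-u)\,d\tau.$$

So $H$ is a smooth function of $(\gamma,s,\omega,t,u',\lambda)$, including at $\gamma=0$. At $(\gamma,s)=(0,0)$ it equals

$$H_0(a)=u+m-(I+\Pi_y)\xi-a,\qquad |H_0(0)|\le2R.$$

On $\{|a|\le4R\}$, the supremum and the Lipschitz constant of $H-H_0$ are at most $CR(|s|+\gamma R)\le C\gamma^{3/10}$. Hence $H$ is bi-Lipschitz there. By the contraction principle, its image contains $\{|\eta|\le R\}$, whose complement is negligible.

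Let $\mathsf n$ be the density of $\eta_k$. By the change of variables formula for Lipschitz maps, the expectation over $\eta_k$, restricted to this image, is

$$\int_{|a|\le4R}P\cdot\phi\big(u',H(a)+\theta\Pi_y\tilde G\big)\;\mathsf n(H(a))\,\det(-D_aH)\,da.\tag{19}$$

Here $P$ is evaluated at the values found in Step 1. For almost every $a$,

$$D_aH=\partial_tH\,\Pi_T+\partial_{u'}H\,(I-DP_K)\Pi_N+\partial_\lambda H\,DP_K\,\Pi_N,$$

where $DP_K=DP_K(\Pi_Na)$ has norm at most $1$.

*Step 3: Taylor expansion.* The nonsmooth quantities $u'$, $\lambda$ and $DP_K$ depend only on $a$. So for fixed $a$, the integrand in (19) is smooth in $(\gamma,s)$. Hold $R$ fixed and expand around $(0,0)$ to degree $J-1$.

Along the segment from $(0,0)$ to $(\gamma,s)$ we have $|H-H_0|\le1$. The derivatives of the integrand up to order $J$ are therefore bounded there by

$$C(M+|a|)^C\exp\big(-|H_0(a)|^2/(4\rho^2)\big),$$

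whose integral is at most $CM^C$. Thus the Taylor remainder is at most $CM^C(\gamma+|s|)^J=O(\gamma^{J/2})$. Since $|H_0(a)|\ge2R$ for $|a|>4R$, we may integrate the Taylor coefficients over all of $\mathbb R^d$, with an error $O(\gamma^p)$ for every $p$.

Each coefficient is then a finite sum of integrals

$$\int_{\mathbb R^d}\tilde P\cdot(\partial_m^\kappa\phi)\big(u',H_0(a)+\Pi_y\xi\big)\,\mathsf n(H_0(a))\,da,$$

where $\tilde P$ is a polynomial in $\omega,t,u',\lambda,DP_K$ and the Taylor coefficients of $G$. Differentiation under the integral shows that its mean over $\zeta$ belongs to $\mathcal C$. Monomials of weight at least $J$ go into the remainder. For $P=1$, the substitution $\eta=H_0(a)$ identifies the constant term as $Q\phi$. ∎

**Lemma 12.** Let $X\in\mathcal T_2$. Let $J\ge3$ be any integer if $\rho>0$, and let $J=3$ if $\rho=0$. There are constants $\kappa_j$, independent of the initial state, such that

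$$\langle X\rangle=\sum_{1\le j<J/2}\kappa_j\gamma^j+O(\gamma^{J/2}+\Delta).$$

*Proof.* Write $X\approx X'$ if $\langle X-X'\rangle=O(\gamma^{J/2}+\Delta)$. Let $\mathcal H_i$ denote a finite sum of terms $\gamma^js_k^\alpha\phi(\omega_k)$ with $\phi\in\mathcal C$ and $2j+|\alpha|\ge i$.

If $X_k=O(\sqrt\gamma)$ is determined at time $k+1$, Burkholder's inequality gives $X_k\approx\mathbb E_kX_k$. By Lemma 11, for $2j+|\alpha|\ge i\ge2$,

$$\gamma^js_k^\alpha P(Y_k)\phi(\omega_{k+1})\approx\mathcal H_i.\tag{20}$$

In particular, $\mathcal T_i\approx\mathcal H_i$. Since $\mathcal H_J\approx0$, it suffices to prove that for $2\le i<J$,

$$\mathcal H_i\approx\kappa\gamma^{i/2}+\mathcal H_{i+1},\tag{21}$$

where $\kappa$ is a constant that vanishes for odd $i$.

*Averaging the boundary variable.* Take a term $\gamma^js_k^\alpha\phi(\omega_k)$ of weight $i$, and let $\chi$ be given by Lemma 10. Telescoping, followed by Lemma 11 and (20), gives

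$$\gamma^js_k^\alpha\chi(\omega_k)\approx\gamma^j(s_k+\gamma t_k)^\alpha\chi(\omega_{k+1})\approx\gamma^js_k^\alpha\,Q\chi(\omega_k)+\mathcal H_{i+1}.$$

Therefore

$$\gamma^js_k^\alpha\phi(\omega_k)\approx\nu(\phi)\,\gamma^js_k^\alpha+\mathcal H_{i+1}.\tag{22}$$

*Averaging the tangential variable.* Let $\psi(\gamma,s)$ be a polynomial whose monomials all have weight $i$. The average of $(\psi(\gamma,\hat s_{k+1})-\psi(\gamma,\hat s_k))/\gamma$ telescopes to $O(1/n)$. By (16), this difference quotient equals

$$-\big\langle\nabla_s\psi(\gamma,\hat s_k),\,\Pi_T\xi_k+A(\zeta_k)s_k\big\rangle+\frac\gamma2\nabla_s^2\psi(\gamma,\hat s_k)[\Pi_T\xi_k,\Pi_T\xi_k]+\mathcal T_{i+1}.$$

The two explicit terms are $O(\sqrt\gamma)$, so we may replace them by their conditional means. We may then replace $\hat s_k$ by $s_k$ at the cost of $\mathcal T_{i+1}$. This gives

$$\mathcal L\psi(\gamma,s_k)\approx\mathcal H_{i+1},\qquad \mathcal L\psi=-\langle\nabla_s\psi,As\rangle+\frac\gamma2\operatorname{tr}(\Sigma_T\nabla_s^2\psi).\tag{23}$$

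On homogeneous polynomials in $s$ of any positive degree, the map $\psi\mapsto\langle\nabla\psi,As\rangle$ is invertible, with inverse $\varphi\mapsto\int_0^\infty\varphi(e^{-\tau A}s)\,d\tau$. The second part of $\mathcal L$ preserves the weight and lowers the degree in $s$ by two. By induction on that degree, every polynomial of weight $i$ has the form $\mathcal L\psi+\kappa\gamma^{i/2}$, with $\kappa=0$ for odd $i$. Together with (22) and (23), this proves (21). ∎

**Completion of the proofs.** Combine $z_k=s_k+\mathcal T_2$ with (16):

$$z_k=-A^{-1}\Pi_T\xi_k-A^{-1}\frac{\hat s_{k+1}-\hat s_k}\gamma-A^{-1}\big(A(\zeta_k)-A\big)s_k+\mathcal T_2.$$

After averaging, the second term is $O(1/(n\sqrt\gamma))$ by telescoping. The third is $O(\sqrt{\gamma/n})$ by Burkholder's inequality. Lemma 12 applies to the fourth, with $J=2\ell$ if $\rho>0$ and $J=3$ if $\rho=0$. This gives the expansion in Theorem 4.

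Now start from an invariant law, take expectations, and let $n\to\infty$. This gives the expansions in Theorem 3. By uniqueness of asymptotic expansions, the $b_j$ do not depend on $\ell$.

It remains to identify $b_1$. In stationarity, (22) with $\phi(\omega)=u$ and (23) with $\psi=ss^\top$ give

$$\gamma\,\mathbb Eu_k=\gamma\int u\,d\nu+O(\gamma^{3/2}),\qquad \mathbb Es_ks_k^\top=\gamma S+O(\gamma^{3/2}).$$

Taking expectations in $\gamma u_k=\Pi_Nz_k+\frac12D^2c(0)[s_k,s_k]+O(\gamma^{3/2})$ proves (5).

If $c$ is linear, apply $\Pi_T$ to (11), which removes the multiplier, and take the stationary expectation. The points $z_k$, $z_{k+1}$ and $(x_k,y_{k+1})$ all have mean $\bar z^{(\gamma)}$, and all equal $s_k+O(\gamma)$. A second-order Taylor expansion of $F$ and $\nabla r_0$ gives (6). ∎

### 6.4 Proof of Theorem 6

For (7), the boundary chain is $u_{k+1}=(u_k-\beta-\xi_k^x)^+$. Its invariant law is that of the supremum of the random walk with steps $-\beta-\xi_k^x$ [19]. Let $\Xi_n$ be the average of $n$ independent uniform signs. By Spitzer's identity [20], the mean of this law is

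$$U(\beta)=\sum_{n\ge1}\mathbb E(\Xi_n-\beta)^+.$$

The function $U$ is finite, convex and nonincreasing on $(0,\infty)$, and positive on $(0,1)$. If $\beta_0\in I$ is rational, then $\mathbb P(\Xi_n=\beta_0)>0$ for some $n$. Since every summand is convex, the one-sided derivatives satisfy

$$\kappa(\beta_0):=U'_+(\beta_0)-U'_-(\beta_0)>0.$$

Redefine $U$ to be constant to the left of $1/8$, so that it is Lipschitz on $\mathbb R$.

*Step 1: an approximation of the bias.* Let $Z\sim\mathcal N(0,\frac12)$. We show that, uniformly in $\beta\in I$ and in the invariant law,

$$b(\gamma,\beta)=\gamma\,\mathbb EU(\beta+\sqrt\gamma Z)+o(\gamma^{3/2}).\tag{24}$$

The constants in Sections 6.1 and 6.2 are uniform for multipliers in $[1/8,1]$. Indeed, the normalized oracle does not depend on $\beta$, the function $r$ is $1$-Lipschitz on its domain, and in Lemma 8 we may take $\delta=1/8$, $e=-1$ and $\epsilon=1/2$. So in stationarity $x_k=O(\gamma)$, $y_k=O(\sqrt\gamma)$ and $y_{k+1}-y_k=O(\gamma)$, uniformly in $\beta$. With $u_k=x_k/\gamma$, the primal update is

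$$u_{k+1}=\big(u_k-(\beta+y_0)-\xi_k^x+e_k\big)^+,\qquad e_k=y_0-y_{k+1}-x_k=O((k+1)\gamma).$$

Take $n=\lceil\gamma^{-1/8}\rceil$. Deleting the errors $e_k$ changes $u_n$ by $O(n^2\gamma)=O(\gamma^{3/4})$. Given the state at time $0$, what remains is the boundary chain with multiplier $\beta+y_0$. This multiplier lies in $[1/8,1]$ off a negligible event. So (17) gives

$$b(\gamma,\beta)/\gamma=\mathbb EU(\beta+y_0)+O(\gamma^{3/4}).$$

The dual component of (11) reads $w_{k+1}^y=(1-\gamma)w_k^y-\gamma\xi_k^y+O(\gamma^2)$. For the two-sided stationary chain, therefore,

$$y_0=-\gamma\sum_{j\ge0}(1-\gamma)^j\xi^y_{-1-j}+O(\gamma).$$

The first term does not depend on $\beta$ and has variance $\gamma/(2-\gamma)$. By Lindeberg's theorem and uniform integrability, $y_0/\sqrt\gamma$ converges to $Z$ in the Wasserstein-1 distance, uniformly in $\beta$. Since $U$ is Lipschitz, (24) follows.

*Step 2: near a kink.* Fix a rational $\beta_0\in I$, and put $\kappa=\kappa(\beta_0)$ and $\psi(t)=\mathbb E(\sqrt t\,Z-1)^+$. As $e\to0$,

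$$U(\beta_0+e)=U(\beta_0)+U'_+(\beta_0)e+\kappa(-e)^++o(|e|).$$

Insert this in (24) and use dominated convergence. As $\epsilon\downarrow0$, uniformly for $t$ in compact subsets of $(0,\infty)$,

$$b(t\epsilon^2,\beta_0+\epsilon)=t\epsilon^2\Big[U(\beta_0)+\epsilon U'_+(\beta_0)+\kappa\epsilon\big(\psi(t)+o(1)\big)\Big].\tag{25}$$

*Step 3: proof of (a).* If $\sum_iq_ia_i\ne0$, then (24) shows that $\mathcal Eb$ has exact order $\gamma$ for every $\beta$, and both conclusions hold. So assume $\sum_iq_ia_i=0$.

As $t\to0$ we have $\log\psi(t)\sim-1/t$. Hence the largest node with nonzero weight dominates the sum $\Theta(t)=\sum_iq_ia_i\psi(a_it)$, and we can fix $t$ with $\Theta(t)\ne0$. For $\gamma=t\epsilon^2$, (25) gives

$$\mathcal Eb(\gamma,\beta_0+\epsilon)=\gamma\kappa\epsilon\big(\Theta(t)+o(1)\big).\tag{26}$$

Choosing $\beta_0\in I'$ proves (a).

*Step 4: proof of (b).* For each rational $\beta_0\in I$ and each integer $j\ge1$, choose $\epsilon_j(\beta_0)\in(0,1/j)$ so that two conditions hold whenever $0<\epsilon<\epsilon_j(\beta_0)$. First, the $o(1)$ term in (25) is at most $1/j$ in absolute value for $t\in[1/j,j]$. Second, $\kappa(\beta_0)\ge\epsilon^{1/j}$. These choices involve no rule.

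The sets $I\cap\bigcup_{\beta_0}(\beta_0,\beta_0+\epsilon_j(\beta_0))$ are open and dense in $I$. By Baire's theorem, their intersection over $j$ is a dense $G_\delta$ set.

Let $\beta$ lie in this intersection, and fix a rule and $t$ as in Step 3. For each $j$, write $\beta=\beta_0+\epsilon$ with $0<\epsilon<\epsilon_j(\beta_0)$, and put $\gamma_j=t\epsilon^2$. Then $\gamma_j\to0$. For large $j$, the $o(1)$ term in (26) is at most $C/j$, so

$$|\mathcal Eb(\gamma_j,\beta)|\ge C^{-1}\gamma_j^{3/2+1/(2j)},$$

where $C$ depends only on the rule. This proves (b). ∎

### 6.5 Proof of Theorem 7

The upper bound follows from Proposition 1. For the lower bound, start the chain from an invariant law.

Since $0$ is a boundary point of $K$, there is a unit vector $e\in N$ with $\langle e,\lambda\rangle\le0$ for all $\lambda\in K$. Equations (10) and (11), which do not use Assumption 4, give

$$\langle e,w_n-w_0\rangle\ge-\gamma\sum_{k<n}\langle e,\xi_k\rangle+O(n\gamma^{3/2}).$$

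The variables $\langle e,\xi_k\rangle$ are i.i.d. and centred, with positive variance. Taking expectations of positive parts and using the central limit theorem, we get, for large $n$,

$$2\,\mathbb E|\langle e,w_0\rangle|\ge C^{-1}\gamma\sqrt n-Cn\gamma^{3/2}.$$

Take $n=\lfloor\epsilon/\gamma\rfloor$ with a small fixed $\epsilon>0$. Since $\Pi_Nw_0=c(z_0)+O(\gamma)$, this yields

$$\mathbb E\big[|c(z_0)|\mathbf 1_{z_0\in B}\big]\ge C^{-1}\sqrt\gamma.\tag{27}$$

The set $K$ contains a ball with some centre $\lambda^\circ$ and radius $\delta>0$. Hence, on $B$,

$$r(z)\ge-C|z|^2+\langle\lambda^\circ,c(z)\rangle+\delta|c(z)|.$$

Use $r\ge0$, $\mathbb Er(z_0)\le C\gamma$ and $c(z_0)=\Pi_Nz_0+O(\gamma)$. Taking expectations gives

$$\delta\,\mathbb E\big[|c(z_0)|\mathbf 1_{z_0\in B}\big]\le C\gamma+|\lambda^\circ|\,|\bar z^{(\gamma)}|.$$

With (27), this proves the lower bound.

Finally, on functions $b(\gamma)=O(\sqrt\gamma)$ consider the seminorm $[b]=\limsup_{\gamma\to0}\gamma^{-1/2}|b(\gamma)|$. We have $[\mathsf Db]=\sqrt2\,[b]$, so $[(2^j-\mathsf D)b]\ge(2^j-\sqrt2)[b]$ for $j\ge1$. Applying this to each factor of $\mathcal E_\ell$, starting from $b(\gamma)=\bar z^{(\gamma)}-z_*$, proves the last assertion. ∎
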